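\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}{Theorem}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\title{The speed of the batch learner from a first moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Rivin's estimate $n^{1/(1+\beta)}$ for the time a
\emph{batch learner} needs to discard $n$ wrong concepts with random overlaps.
One application of Markov's inequality gives the upper bound for all
$\beta>-1$ and all confidence levels, whatever the correlations between the
concepts. Two of the three assertions of the original theorem need a
correction. They hold as printed if the probability of learning is averaged
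over the overlaps. Otherwise they are false, and we prove their sharp
replacement.
\end{abstract}
\maketitle

\section*{Introduction}

Models of language acquisition lead one to ask how many examples a student
needs in order to tell one concept from $n$ others which overlap it at random.
Komarova and Rivin \cite{kr1,kr2} studied this question for the
\emph{memoryless learner} and the \emph{learner with full memory}. Rivin
\cite{batch} then treated the \emph{batch learner}, in three separate cases,
using stable laws, inclusion--exclusion and the moment zeta function of
\cite{zeta}. Our aim is to replace all of this by one elementary argument.

Let $N_\Delta$ be the number of words after which the batch learner has
succeeded with probability at least $1-\Delta$, the concepts being given.
Since the overlaps are random, so is $N_\Delta$. Let $\overline N_\Delta$ be
the corresponding nonrandom number, obtained when the probability of success
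is also averaged over the concepts. Here is the result.

\begin{itheorem}\label{main}
Suppose that the overlaps are independent, with a common density $f$ such that
$f(1-u)\sim cu^\beta$ as $u\to0$, where $c>0$ and $\beta>-1$.
Let $0<\Delta<1$.
\begin{itemize}
\item[(i)] We have
\[
\lim_{x\to\infty}\ \inf_{n\ge1}\
\PP\left(\frac1x<\frac{N_\Delta}{|\log\Delta|\,n^{1/(1+\beta)}}<x\right)=1.
\]
This remains true if the inequalities are required simultaneously for all
$\Delta\in(0,\Delta_0]$, where $\Delta_0<1$ is fixed.
\item[(ii)] There are $c_1,c_2>0$, depending only on $f$ and $\Delta$, such
that
\[
c_1<\frac{\overline N_\Delta}{n^{1/(1+\beta)}}<c_2\qquad\text{for all }n\ge1.
\]
\item[(iii)] For every $C>0$, each of the events
$N_\Delta>Cn^{1/(1+\beta)}$ and $N_\Delta<Cn^{1/(1+\beta)}$ has probability
bounded away from $0$ as $n\to\infty$.
\end{itemize}
\end{itheorem}

Part (i) is the main theorem of \cite{batch}, with one necessary change. For
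$\beta\ge0$ that paper asserts that the ratio lies between two \emph{fixed}
constants with probability tending to $1$. This is true of
$\overline N_\Delta$, by (ii), but false for $N_\Delta$, by (iii).

The paper is organized as follows. The algorithms are described below and the
model in Section~\ref{model}. Section~\ref{previous} reviews earlier work.
Section~\ref{general} contains the whole proof of (i), and
Sections~\ref{averaged} and~\ref{fixed} prove the complements (ii) and (iii).
Section~\ref{comparison} compares the outcome with the original statement and
with the other two learners.

\subsection*{Learning by Guessing}
A teacher has in mind the concept $R_0$, one of $R_0,\dots,R_n$, and utters
words which refer to it. A word may refer to other concepts as well. The
memoryless learner holds one guess, and draws a new one at random whenever a
word contradicts it. The learner with full memory draws only among the concepts
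not yet tried.

\subsection*{Batch Learning}
The batch learner starts with the list of all concepts, and after each word
strikes out those to which the word does not refer. Learning is complete when
only $R_0$ remains.

\section{The mathematical model}\label{model}

The words are independent draws from a probability space, and the
\emph{overlap} $p_i$ is the probability that a word refers to $R_i$. The
system of concepts is itself random, with $p_1,\dots,p_n$ independent and of
density $f$ on $[0,1]$. The symbols $\PP$ and $\EE$ refer to this second source
of randomness. We assume nothing about the probability that a word refers to
several given concepts. In particular we do not need the \emph{independence
hypothesis} of \cite{batch}, which makes it the product of their overlaps.

Let $q_k$ be the probability, given the concepts, that learning is incomplete
after $k$ words. Thus $1=q_0\ge q_1\ge\cdots$, and
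\[
N_\Delta=\min\{k:q_k\le\Delta\},\qquad
\overline N_\Delta=\min\{k:\EE q_k\le\Delta\}.
\]
Throughout we write
\[
\alpha=1+\beta,\qquad s=n^{1/\alpha},\qquad
M=\max_{1\le i\le n}p_i,\qquad S_k=\sum_{i=1}^np_i^k.
\]

The function $H(u)=\PP(p_1\ge e^{-u})$ is nondecreasing, tends to $1$ at
infinity, and is asymptotic to $(c/\alpha)u^\alpha$ as $u\to0$. So there are
$a,b>0$ with
\begin{equation}\label{tail}
H(u)\ge au^\alpha\quad(0<u\le1),\qquad\quad H(u)\le bu^\alpha\quad(u>0).
\end{equation}
We shall use nothing else about $f$.

\section{Previous results}\label{previous}

Under the assumption $f(1-u)=cu^\beta+O(u^{\beta+\delta})$, $\delta>0$,
Theorem~A of \cite{batch} makes three assertions.
\begin{itemize}
\item[(R1)] For $\beta=0$, there are $C_1,C_2>0$ with
\[
\lim_{n\to\infty}\PP\left(C_1<\frac{N_\Delta}{(1-\Delta)^2n}<C_2\right)=1.
\]
\item[(R2)] For $\beta>0$, the same holds with denominator $|\log\Delta|\,s$.
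\item[(R3)] For $-1<\beta<0$,
\[
\lim_{x\to\infty}\PP\left(\frac1x<\frac{N_\Delta}{|\log\Delta|\,s}<x\right)=1.
\]
\end{itemize}
An earlier version \cite{yet} has the factor $|\log\Delta|$ in all three cases.
We know of no treatment of this theorem other than \cite{batch,yet,zeta}.

The argument there goes through the expected learning time. Summing the union
bound $q_k\le S_k$ over all $k$ bounds this time by $\sum_i1/(1-p_i)$, which is
then handled by limit theorems for stable laws. For $\beta\ge0$ the bound is too
large, because of the early times at which $S_k$ far exceeds $1$. The excess is
removed by assuming the independence hypothesis and estimating an alternating
sum of moment zeta values. We avoid the excess by estimating $S_k$ at a single
time, late enough that $S_k\le1/e$. That one value controls all later times.

The ingredients are familiar. Inequality \eqref{sandwich} below is Lemma~3.1
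of \cite{batch}, and its upper half is a standard tool for learning curves
\cite{hkst}. Lemma~\ref{estimates} is a crude form of the asymptotics for
moments and for the largest overlap in \cite{batch,zeta}. We prove both afresh.
Passing from failure probability $1/e$ to $e^{-j}$ is the usual amplification
by repetition. For fixed overlaps, the approximation
$N_\Delta\approx\log\Delta/\log M$ appears in work on word learning
\cite{bss}. Finally, Holst \cite{holst} obtained limit laws for the coupon
collector with random probabilities, a close relative of the averaged problem
in (ii).

\section{General bounds on the learning time}\label{general}

The concept $R_i$ survives $k$ words with probability $p_i^k$, and learning is
incomplete exactly when one of $R_1,\dots,R_n$ survives. Hence
\begin{equation}\label{sandwich}
M^k\le q_k\le S_k.
\end{equation}
We need one estimate for each side.

\begin{lemma}\label{estimates}
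Put $B=b\,\Gamma(\alpha+1)$. For $k\ge1$ and $0<x\le s$,
\[
\EE S_k\le B\,(s/k)^\alpha,\qquad\quad \PP(M<e^{-x/s})\le e^{-ax^\alpha}.
\]
\end{lemma}

\begin{proof}
By \eqref{tail} and the substitution $y=e^{-u}$,
\[
\EE S_k=n\int_0^1\PP(p_1^k\ge y)\,dy
=n\int_0^\infty H(u/k)\,e^{-u}\,du\le\frac{Bn}{k^\alpha}.
\]
Also $\PP(M<e^{-x/s})=(1-H(x/s))^n\le e^{-nH(x/s)}\le e^{-ax^\alpha}$.
\end{proof}

\begin{theorem}\label{bounds}
Let $n\ge1$ and $x\ge1$. Outside an event of probability at most
$\PP(M<e^{-x/s})+eBx^{-\alpha}$, we have
\begin{equation}\label{twosided}
\frac sx\,|\log\Delta|\le N_\Delta\le2xs\,\bigl\lceil|\log\Delta|\bigr\rceil
\qquad\text{for all }\Delta\in(0,1).
\end{equation}
\end{theorem}

\begin{proof}
Let $k=\lceil xs\rceil\le2xs$. By Markov's inequality and the lemma,
$\PP(S_k>1/e)\le eBx^{-\alpha}$. We may therefore assume that $S_k\le1/e$ and
$M\ge e^{-x/s}$. For $j=\lceil|\log\Delta|\rceil$,
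\[
q_{jk}\le\sum_i\bigl(p_i^k\bigr)^j\le\Bigl(\sum_ip_i^k\Bigr)^j\le e^{-j}\le\Delta,
\]
so $N_\Delta\le jk$. The lower bound follows from
$\Delta\ge q_{N_\Delta}\ge M^{N_\Delta}\ge e^{-xN_\Delta/s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
For $\Delta\le\Delta_0$, the inequalities \eqref{twosided} place
$N_\Delta/(|\log\Delta|\,s)$ between $1/x$ and $2x(1+1/|\log\Delta_0|)$.
It remains to see that $\PP(M<e^{-x/s})\to0$ as $x\to\infty$, uniformly in $n$.
Fix $y>0$. For $x\ge y$ and $n\ge y^\alpha$, this probability is at most
$e^{-ay^\alpha}$ by the lemma. For each of the finitely many other $n$, it tends
to $\PP(M=0)=0$. Now let $y\to\infty$.
\end{proof}

\begin{remark}
Since $N_\Delta$ counts the $k\ge0$ with $q_k>\Delta$, the expected learning
time is $T=\sum_{k\ge0}q_k=\int_0^1N_\Delta\,d\Delta$. Integrating
\eqref{twosided} gives $s/x\le T\le4xs$ on the same event. For $\beta=0$ this
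yields the ``law of large numbers'' of \cite{batch}, without the independence
hypothesis.
\end{remark}

\section{Averaging over the overlaps}\label{averaged}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
By \eqref{sandwich} and Lemma~\ref{estimates}, $\EE q_k\le B(s/k)^\alpha$. Hence
$\overline N_\Delta\le\lceil(B/\Delta)^{1/\alpha}s\rceil$. The same two facts
give
\begin{equation}\label{avlower}
\EE q_k\ge\EE M^k\ge\bigl(1-e^{-ax^\alpha}\bigr)e^{-kx/s}\qquad(0<x\le s).
\end{equation}
Fix $x$ with $1-e^{-ax^\alpha}=\sqrt\Delta$. If $s\ge x$, then \eqref{avlower}
gives $\overline N_\Delta\ge s|\log\Delta|/(2x)$. If $s<x$, then
$\overline N_\Delta\ge1>s/x$.
\end{proof}

\begin{remark}\label{dependence}
Taking $x=s/k$ in \eqref{avlower} shows that
$\overline N_\Delta\ge s\,(a/|\log(1-e\Delta)|)^{1/\alpha}$ for $\Delta<1/e$.
So $\overline N_\Delta/s$ has exact order $\Delta^{-1/\alpha}$ as $\Delta\to0$.
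\end{remark}

\section{Fixed constants}\label{fixed}

The obstruction is easiest to see for uniform overlaps, where
\eqref{sandwich} gives, for every $n$ and $C>0$,
\[
\PP(N_\Delta>Cn)\ge\PP(M^{Cn}>\Delta)=1-\Delta^{1/C}.
\]
This already contradicts (R1). In general neither of the two constants can be
kept.

\begin{proof}[Proof of Theorem \ref{main}(iii)]
First take $x=|\log\Delta|/(2C)$. For large $n$, the event $M\ge e^{-x/s}$ has
probability at least $1-e^{-ax^\alpha}$, and on it
$N_\Delta\ge s|\log\Delta|/x>Cs$.

Next put $k=\lceil Cs/3\rceil$, so that $2k<Cs$ for large $n$. Choose a new
$x>0$, independent of $n$, with $e^{-Cx/3}B(3/C)^\alpha\le\Delta/2$, and let $A$
be the event $M<e^{-x/s}$. By \eqref{tail}, for large $n$,
\[
\PP(A)\ge(1-bx^\alpha/n)^n\longrightarrow e^{-bx^\alpha}.
\]
Conditioning on $A$ amounts to conditioning each $p_i$ to lie below a
threshold, which cannot increase $\EE p_i^k$. Since $S_{2k}\le M^kS_k$, we get
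\[
\EE(q_{2k}\mid A)\le e^{-Cx/3}\,\EE S_k\le\Delta/2.
\]
Markov's inequality gives $\PP(q_{2k}\le\Delta\mid A)\ge1/2$. Therefore
$\liminf_n\PP(N_\Delta<Cs)\ge\frac12e^{-bx^\alpha}$.
\end{proof}

\section{The comparison}\label{comparison}

We can now account for each assertion of \cite{batch}.
\begin{itemize}
\item Assertion (R3) holds as printed, uniformly in $n$, by (i).
\item For fixed $\Delta$, the factors $|\log\Delta|$ and $(1-\Delta)^2$ are
positive constants. By (i), assertions (R1) and (R2) hold when $C_1$ and $C_2$
are replaced by any positive sequences tending to $0$ and $\infty$
respectively, however slowly. By (iii), they hold for no other positive
sequences, with or without the independence hypothesis. As $\Delta\to0$, part
(i) shows that the correct factor is $|\log\Delta|$ for $\beta=0$ too, as in
\cite{yet}.
\item If $N_\Delta$ is read as $\overline N_\Delta$, then all three assertions
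hold as printed for each fixed $\Delta$, by (ii). The constants must then
depend on $\Delta$, by Remark~\ref{dependence}.
\end{itemize}

For fixed $\Delta$, the learning times given in \cite{kr2} for both guessing
algorithms have order $n$ when $\beta>0$, order $n\log n$ when $\beta=0$, and
order $n^{1/(1+\beta)}$ when $\beta<0$. The batch learner thus gains a power of
$n$ in the first case and a logarithm in the second, and has the same order in
the third. This is Rivin's conclusion on the dependence on $n$, and
Theorem~\ref{main} shows that it holds however the concepts are correlated.

\begin{thebibliography}{9}

\bibitem{bss} R.~A. Blythe, A.~D.~M. Smith and K.~Smith,
\emph{Word learning under infinite uncertainty},
Cognition \textbf{151} (2016), 18--27; arXiv:1412.2487.

\bibitem{hkst} D.~Haussler, M.~Kearns, H.~S. Seung and N.~Tishby,
\emph{Rigorous learning curve bounds from statistical mechanics},
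Machine Learning \textbf{25} (1996), 195--236.

\bibitem{holst} L.~Holst,
\emph{Extreme value distributions for random coupon collector and birthday
problems}, Extremes \textbf{4} (2001), 129--145.

\bibitem{kr1} N.~L. Komarova and I.~Rivin,
\emph{Harmonic mean, random polynomials and stochastic matrices},
arXiv:math/0105236 (2001).

\bibitem{kr2} N.~L. Komarova and I.~Rivin,
\emph{Mathematics of learning}, arXiv:math/0105235 (2001).

\bibitem{yet} I.~Rivin,
\emph{Yet another zeta function and learning}, arXiv:cs/0107033 (2001).

\bibitem{batch} I.~Rivin,
\emph{The performance of the batch learner algorithm}, arXiv:cs/0201009 (2002).

\bibitem{zeta} I.~Rivin,
\emph{The moment zeta function and applications}, arXiv:math/0201109 (2002).

\end{thebibliography}

\end{document}
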